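\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\begin{document}

\title{Convergence of Quantized Federated Learning:\\ A Short User-by-User Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), users often quantize their updates in order to shorten the uplink transmission. Bouzinis, Diamantoulakis and Karagiannidis bounded the optimality gap of such a scheme by an $\mathcal{O}(1/T)$ term plus a discounted sum of quantization errors. In this paper, we give a short and self-contained proof of their theorem. First, Jensen's inequality separates the users. Then, the local steps of each user are handled by convexity alone, through a classical argument for incremental subgradient methods. No auxiliary sequence, gradient variance bound, heterogeneity measure or bound on the divergence between users is needed. The proof also gives a smaller constant, and it allows a learning rate that does not depend on the smoothness of the losses.
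\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a common model on data that stay with their owners \cite{mcmahan}. In every round, the users run a few steps of stochastic gradient descent (SGD) and a server averages the results. Over a wireless uplink these results are quantized, so the designer must know how much accuracy is lost for each bit saved. Bouzinis, Diamantoulakis and Karagiannidis addressed this question in \cite[Theorem 1]{bouzinis}. Their bound leaves the number of bits free for every user and round, and it is the basis of their resource allocation method. Our subject is the proof of that bound.

\subsection{Related Works and Motivation}
The usual analysis of local SGD for strongly convex losses follows a virtual average of the local models. In \cite{stich}, it was built from three estimates: a descent inequality for this average, a bound on the gradient variance, and a bound on the divergence of the local models. In \cite{li}, the method was extended to non-IID data through a heterogeneity measure $\Gamma$, while in \cite{qu} it was refined to give a linear speedup in the number of users. Quantized transmission was treated along these lines in \cite{zheng} and, recently, in \cite{shiu}. The theorems for strongly convex losses in \cite{stich,li,qu,zheng} take learning rates of at most $1/(4L)$, where $L$ is the smoothness constant.

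The proof in \cite{bouzinis}, which builds on \cite{li,amiri}, expands a whole round of $\tau$ local steps at once. The resulting terms are controlled by three applications of Young's inequality, two applications of a smoothness bound on the gradient, a variance bound, the measure $\Gamma$, and a second-moment bound on the local drift. Along the way, the learning rate is required to be at most $1/(L\tau)$, which the hypotheses of the theorem do not guarantee.

Lighter tools exist in nonsmooth optimization. In \cite[Lemma 2.1]{nedic}, Nedi\'c and Bertsekas bounded the progress of a cycle of incremental subgradient steps by comparing each loss value with the value at the start of the cycle. Stochastic errors were added in \cite{ram}. In \cite{hishinuma}, parallel subgradient steps were separated by the convexity of the squared norm, while in \cite{oliveira}, averages of several incremental runs were studied. A user-level subgradient inequality also appears in the recent FL analysis \cite{rahimi}, where it is accompanied by a divergence bound.

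\subsection{Contributions}
We show that the ideas of \cite{nedic} and \cite{hishinuma} suffice for the theorem of \cite{bouzinis}. Neither idea is ours. Lemma 2 below is a mean-square form of the Nedi\'c--Bertsekas estimate, and the closing induction is the standard one used in \cite{li,bouzinis}. Every step is nevertheless proved here. The paper adds the following:
\begin{itemize}
\item We reduce the analysis of a round to one telescoping sum for a single user. Strong convexity is then used once, to obtain a contraction, and smoothness once, in the last line.
\item We prove the bound on the whole range of learning rates stated in \cite{bouzinis}, including the part that the original argument does not cover. The bounded variance assumption is dropped, and the constant, originally cubic in $\tau$, is lowered to $\tau^2G^2$, where $G^2$ bounds the second moment of the stochastic gradients.
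\end{itemize}

\section{System model}
\subsection{FL model}
We work in the setting of \cite{bouzinis}. There are $N$ users, with differentiable losses $F_n:\mathbb{R}^d\to\mathbb{R}$ and weights $p_n\geq0$ that sum to one. The global loss is $F=\sum_{n=1}^Np_nF_n$, and $\bw^*$ is its minimizer. The initial model $\bw(0)$ is square integrable. In round $t=0,1,\ldots$, user $n$ starts from $\bw_n^0(t)=\bw(t)$ and takes $\tau\geq1$ steps
\begin{equation}\label{sgd}
\bw_n^{i+1}(t)=\bw_n^i(t)-\eta(t)\bg_n^i(t),\qquad i=0,\ldots,\tau-1.
\end{equation}
Here $\eta(t)>0$ is the learning rate, and $\bg_n^i(t)=\nabla F_n(\bw_n^i(t),\boldsymbol{\xi}_n^i(t))$ is the gradient on a freshly sampled mini-batch $\boldsymbol{\xi}_n^i(t)$, so that
\begin{equation}\label{unbiased}
\E\left[\bg_n^i(t)\mid\bw_n^i(t)\right]=\nabla F_n(\bw_n^i(t)).
\end{equation}
The user quantizes $\Delta\bw_n(t)=\bw_n^\tau(t)-\bw(t)$, and the server forms
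\begin{equation}\label{server}
\bw(t+1)=\bw(t)+\sum_{n=1}^Np_nQ(\Delta\bw_n(t))=\sum_{n=1}^Np_n\big(\bw_n^\tau(t)+\be_n(t)\big),
\end{equation}
where $\be_n(t)\triangleq Q(\Delta\bw_n(t))-\Delta\bw_n(t)$ is the quantization error.

\subsection{Quantization model}
Let $\Delta w_n^{\min}(t)$ and $\Delta w_n^{\max}(t)$ be the smallest and the largest magnitude of a coordinate of $\Delta\bw_n(t)$. Given $B_n(t)\geq1$ bits, the range between them is cut into equal cells of width
\begin{equation}
h=\frac{\Delta w_n^{\max}(t)-\Delta w_n^{\min}(t)}{2^{B_n(t)}-1}.
\end{equation}
A coordinate whose magnitude $r$ lies in the cell $[s,s+h]$ keeps its sign. Its magnitude becomes $s+h$ with probability $(r-s)/h$, and $s$ otherwise. If $h=0$, the vector is sent unchanged.

These probabilities are conditional on the history $\mathcal{H}_t$, which comprises everything determined before the rounding in round $t$, including the local models and the numbers of bits. In particular, $B_n(t)$ may depend on the channel and on the updates. As in \cite{bouzinis}, we write
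\begin{equation}
\delta_n^2(t)\triangleq\frac d4\left(\Delta w_n^{\max}(t)-\Delta w_n^{\min}(t)\right)^2,\qquad
J_n^2(t)\triangleq\frac{\delta_n^2(t)}{\left(2^{B_n(t)}-1\right)^2}=\frac{dh^2}{4}.
\end{equation}

\section{Convergence Analysis}
We begin with a well-known property of stochastic rounding, which is also used in \cite{zheng,bouzinis}.

\begin{lemma}
The quantization error satisfies $\E[\be_n(t)\mid\mathcal{H}_t]=\boldsymbol{0}$ and $\E[\norm{\be_n(t)}^2\mid\mathcal{H}_t]\leq J_n^2(t)$.
\end{lemma}
\begin{IEEEproof}
If $h=0$, the error vanishes. Otherwise, given $\mathcal{H}_t$, each of its $d$ coordinates has the form $\pm h(X-\theta)$, with a fixed sign and a Bernoulli variable $X$ of mean $\theta=(r-s)/h$. Such a coordinate has mean zero and variance $h^2\theta(1-\theta)\leq h^2/4$.
\end{IEEEproof}

Of the four assumptions in \cite{bouzinis}, we keep the first three.

\begin{assumption}[Smoothness]
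For all $n,\bw,\bw'$, we have $F_n(\bw')\leq F_n(\bw)+\langle\nabla F_n(\bw),\bw'-\bw\rangle+\frac L2\norm{\bw'-\bw}^2$.
\end{assumption}
\begin{assumption}[Strong convexity]
For some $\mu>0$ and all $n,\bw,\bw'$, we have $F_n(\bw')\geq F_n(\bw)+\langle\nabla F_n(\bw),\bw'-\bw\rangle+\frac\mu2\norm{\bw'-\bw}^2$.
\end{assumption}
\begin{assumption}[Second moment along the iterates]
For all $n,t,i$, we have $\E\norm{\bg_n^i(t)}^2\leq G^2$.
\end{assumption}

All expectations below are finite. Indeed, the iterates are square integrable by Assumption 3 and $\norm{Q(\boldsymbol{x})}\leq\sqrt d\norm{\boldsymbol{x}}$, and the losses grow at most quadratically. Since $\nabla F(\bw^*)=\boldsymbol{0}$, averaging Assumptions 1 and 2 with the weights $p_n$ gives
\begin{equation}\label{growth}
\frac\mu2\norm{\bw-\bw^*}^2\leq F(\bw)-F(\bw^*)\leq\frac L2\norm{\bw-\bw^*}^2,\qquad\forall\bw\in\mathbb{R}^d.
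\end{equation}

\begin{theorem}
Under Assumptions 1 to 3, take $\eta(t)=\frac{2}{\mu(\gamma+t)}$ with $\gamma\geq2$. Then, for every $U\geq\tau^2G^2$ and every $T\geq0$,
\begin{equation}\label{main}
\begin{split}
\E[F(\bw(T))]-F(\bw^*)\leq{}&\frac L2\frac1{\gamma+T}\left(\frac{4U}{\mu^2}+\gamma\,\E\norm{\bw(0)-\bw^*}^2\right)\\
&+\frac L2\sum_{j=0}^{T-1}\sum_{n=1}^Np_n\,\E\left[\frac{\delta_n^2(j)}{\left(2^{B_n(j)}-1\right)^2}\right]\prod_{i=j+1}^{T-1}\left(1-\frac2{\gamma+i}\right).
\end{split}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix A.
\end{IEEEproof}

This statement contains \cite[Theorem 1]{bouzinis}. That theorem asserts \eqref{main} for $\gamma>\max\{2,2/\mu,L/\mu\}$ and
\begin{equation}\label{oldU}
U=\tau^2\sum_{n=1}^N\sigma_n^2+\tau G^2+2L\tau^2\Gamma+(\mu+2)\frac{\tau(\tau-1)(2\tau-1)}6G^2,
\end{equation}
where $\sigma_n^2$ bounds the gradient variance of user $n$ and $\Gamma=\sum_np_n(F_n(\bw^*)-\min F_n)\geq0$. The value \eqref{oldU} is admissible in Theorem 1, because
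\begin{equation}
U\geq\Big(\tau+2\sum_{i=0}^{\tau-1}i^2\Big)G^2\geq\Big(\tau+2\sum_{i=0}^{\tau-1}i\Big)G^2=\tau^2G^2.
\end{equation}
There is one difference in notation. In \cite{bouzinis}, $J_n^2(j)$ is treated as a number that bounds $\E\norm{\be_n(j)}^2$, and it appears without an expectation. We write the expectation because $J_n^2(j)$ is random in general. The proof works unchanged with any deterministic upper bound on $\E\norm{\be_n(j)}^2$ in place of $\E[J_n^2(j)]$.

The proof is short because the progress of every user is measured at the common point $\bw(t)$, through $F_n(\bw(t))-F_n(\bw^*)$. For non-IID data this quantity may have either sign, but it never has to be estimated, since its weighted sum is exactly $F(\bw(t))-F(\bw^*)$. Hence $\Gamma$ does not arise, and neither does any term that must be absorbed by a small learning rate. By comparison, the condition $\eta(0)\leq1/(L\tau)$ used in \cite[Appendix B]{bouzinis} amounts to $\gamma\geq2L\tau/\mu$. Separating the users does give up the speedup in $N$ found in \cite{stich,qu}, but the bound of \cite{bouzinis} has no such speedup either.

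Finally, the last term of \eqref{main} does not cause an error floor. Suppose that $B_n(t)\geq B\geq1$ for all $n,t$. We have $\delta_n^2(t)\leq\frac d4\norm{\Delta\bw_n(t)}^2$ and $\E\norm{\Delta\bw_n(t)}^2\leq\eta^2(t)\tau^2G^2$, so the term $q_t$ in the recursion \eqref{round} below can be merged into $\eta^2(t)U$. Thus \eqref{main} holds without its last term for $U=\tau^2G^2\big(1+\frac{d}{4(2^B-1)^2}\big)$. This agrees with the $\mathcal{O}(1/T)$ rate obtained at fixed precision in \cite[Theorem 2]{zheng}.

\section{Conclusions}
We proved the convergence bound of \cite{bouzinis} for quantized FL by treating one user at a time. Besides unbiasedness, the argument uses only the convexity of the local losses, the second moments of the gradients and of the rounding errors, and the quadratic bounds \eqref{growth}. It gives a smaller constant under fewer hypotheses. The quantization term keeps its form, so the error constraint used for resource allocation in \cite{bouzinis} applies as before.

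\section*{Appendix A\\ Proof of Theorem 1}
Set $a_t\triangleq\E\norm{\bw(t)-\bw^*}^2$ and $q_t\triangleq\sum_{n}p_n\E[J_n^2(t)]$. Local training enters only through the following estimate, which holds for any positive learning rate.

\begin{lemma}
For every user $n$ and round $t$,
\begin{equation}\label{local}
\E\norm{\bw_n^\tau(t)-\bw^*}^2\leq a_t-2\eta(t)\tau\,\E[F_n(\bw(t))-F_n(\bw^*)]+\eta^2(t)\tau^2G^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The argument is given in Appendix B.
\end{IEEEproof}

For one round, we obtain
\begin{equation}\label{round}
\begin{split}
a_{t+1}&\overset{(a)}{\leq}\sum_{n=1}^Np_n\E\norm{\bw_n^\tau(t)-\bw^*+\be_n(t)}^2\\
&\overset{(b)}{\leq}\sum_{n=1}^Np_n\E\norm{\bw_n^\tau(t)-\bw^*}^2+q_t\\
&\overset{(c)}{\leq}a_t-2\eta(t)\tau\,\E[F(\bw(t))-F(\bw^*)]+\eta^2(t)U+q_t\\
&\overset{(d)}{\leq}(1-\mu\eta(t))a_t+\eta^2(t)U+q_t.
\end{split}
\end{equation}
Here (a) is Jensen's inequality applied to \eqref{server}. Step (b) is Lemma 1, where the cross term vanishes because $\mathcal{H}_t$ determines $\bw_n^\tau(t)$. Step (c) is Lemma 2 with $\tau^2G^2\leq U$, and (d) is the lower bound in \eqref{growth} with $\tau\geq1$.

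To solve the recursion, put
\begin{equation}
\nu\triangleq\frac{4U}{\mu^2}+\gamma a_0,\qquad\Psi_t\triangleq\sum_{j=0}^{t-1}q_j\prod_{i=j+1}^{t-1}\left(1-\frac2{\gamma+i}\right).
\end{equation}
We claim that $a_t\leq\nu/(\gamma+t)+\Psi_t$. This holds for $t=0$, since $\nu\geq\gamma a_0$. Suppose that it holds for $t$, and let $x=\gamma+t\geq2$. Then $1-\mu\eta(t)=1-2/x\geq0$ and $\eta^2(t)U\leq\nu/x^2$, so \eqref{round} gives
\begin{equation}
a_{t+1}\leq\left(1-\frac2x\right)\left(\frac\nu x+\Psi_t\right)+\frac\nu{x^2}+q_t=\frac{x-1}{x^2}\,\nu+\Psi_{t+1}\leq\frac\nu{x+1}+\Psi_{t+1}.
\end{equation}
This proves the claim. The upper bound in \eqref{growth} now yields $\E[F(\bw(T))]-F(\bw^*)\leq\frac L2a_T\leq\frac L2\big(\frac{\nu}{\gamma+T}+\Psi_T\big)$, which is \eqref{main}.\hfill$\blacksquare$

\section*{Appendix B\\ Proof of Lemma 2}
Fix $n$ and $t$, and write $\bw^i$, $\bg^i$ and $\eta$ for $\bw_n^i(t)$, $\bg_n^i(t)$ and $\eta(t)$. Then $\bw^0=\bw(t)$ and $\bw^i-\bw^0=-\eta\sum_{k<i}\bg^k$. The convexity of $F_n$, used first at $\bw^i$ and then at $\bw^0$, gives
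\begin{equation}\label{tangents}
\begin{split}
\langle\nabla F_n(\bw^i),\bw^i-\bw^*\rangle&\geq F_n(\bw^i)-F_n(\bw^*)\\
&\geq F_n(\bw^0)-F_n(\bw^*)-\eta\sum_{k=0}^{i-1}\langle\nabla F_n(\bw^0),\bg^k\rangle.
\end{split}
\end{equation}
By \eqref{unbiased} and Jensen's inequality, $\E\norm{\nabla F_n(\bw^0)}^2\leq\E\norm{\bg^0}^2\leq G^2$. Hence, by the Cauchy--Schwarz inequality, each of the $i$ inner products in the last sum has mean at most $G^2$. Therefore,
\begin{equation}
\begin{split}
\E\norm{\bw^{i+1}-\bw^*}^2-\E\norm{\bw^i-\bw^*}^2&\overset{(a)}{=}-2\eta\,\E\langle\nabla F_n(\bw^i),\bw^i-\bw^*\rangle+\eta^2\E\norm{\bg^i}^2\\
&\overset{(b)}{\leq}-2\eta\,\E[F_n(\bw^0)-F_n(\bw^*)]+(2i+1)\eta^2G^2,
\end{split}
\end{equation}
where (a) expands the square using \eqref{sgd} and \eqref{unbiased}, and (b) uses \eqref{tangents} and Assumption 3. Summing over $i=0,\ldots,\tau-1$ gives \eqref{local}, since $\sum_{i=0}^{\tau-1}(2i+1)=\tau^2$.\hfill$\blacksquare$

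\end{document}
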